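\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{range}}

\begin{document}

\title{Lie Brackets and Optimal Small-Noise Filtering for Nonlinear Continuous-Time Systems with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how accurately the state of a nonlinear system can be estimated when it is driven by unknown bounded inputs and observed in white noise of small level $\eps$. We consider smooth input-affine systems on a fixed horizon, without direct feedthrough and under the usual rank condition. The error is measured transversally to the input directions, where linearization predicts accuracy of order $\eps$. We first construct a causal filter that needs no derivative measurement. It asymptotically attains the minimum-variance unbiased bound of the linearized system if the input vector fields are involutive along the trajectory, or if the inputs are piecewise H\"older of known order $s>1/4$. No estimator does better in the local minimax sense. For $s<1/4$, a failure of involutivity at the time of estimation puts the order $\eps$ out of reach of every estimator. For $s\le1/4$ and every system in the class, we then determine the local minimax error, up to constant factors and a term of order $\eps$. It is the value of a linear control problem in which the Lie brackets act as additional unknown inputs. For a unicycle with merely bounded inputs and fully measured pose, the optimal cross-track error is of order $\eps^{12/13}$.
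\end{abstract}

\section{Introduction}

For a nonlinear system with known inputs and small noise, linearization loses nothing to first order: under suitable conditions the extended Kalman-Bucy filter is asymptotically efficient \cite{Picard}. Often, however, some inputs are neither measured nor well described by a stochastic model. A standard example is the tracking of a vehicle whose speed and steering commands are unknown. The usual practice is to linearize and apply a linear unknown-input filter. This raises two questions. Can the accuracy promised by the linearized model be achieved? If it cannot, what is the true limit?

\emph{Literature review.}
Minimum-variance unbiased (MVU) filters for linear discrete-time systems with unknown inputs go back to \cite{Kitanidis}; see \cite{YZF16} for a unified treatment. Yong, Zhu and Frazzoli \cite{YZF} developed such filters for linear time-varying systems in continuous time. For inputs without direct feedthrough, they require either a derivative measurement, or differentiable noise and inputs. They propose their time-varying formulation as a basis for nonlinear filtering by linearization, and report good results in a nonlinear simulation with a discontinuous input, which their theory does not cover.

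Nonlinear filters with unknown inputs are proposed in \cite{Kim,Meyer}, with a stability guarantee in \cite{Kim}. Martinelli \cite{Martinelli} gives a general normal form for decoupling unknown inputs and builds an extended Kalman filter on it. To our knowledge, neither optimality of such filters nor a sharp lower bound has been established for nonlinear continuous-time systems.

Our tools come from two other fields. In geometric control, the Goh transformation \cite{Goh} exposes the area swept by the integrated inputs, and fast oscillations produce motion along Lie brackets \cite{SussmannLiu}. Hidden area also limits the prediction of controlled differential equations from sparse samples \cite{Gusev}. In statistics, the estimation of quadratic functionals in white noise has a smoothness threshold at $1/4$ \cite{INK,BickelRitov,DonohoNussbaum}. Our threshold, and the exponent $(8s+4)/(4s+5)$ below, are the ones this theory suggests for an area. We also borrow random-sign mixtures \cite{Ingster}, spatially varying cell sizes \cite{BW}, duality with a modulus of continuity \cite{Donoho}, and the splitting of white noise into independent copies \cite{Nemirovski}.

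\emph{Contributions.}
We answer both questions in the small-noise limit, for smooth input-affine systems without feedthrough that satisfy the nonlinear form of the rank condition of \cite{YZF}. All results concern a fixed horizon and the error transversal to the input directions.

First, we give a causal filter that attains the linearized MVU covariance if the input vector fields are involutive along the trajectory, or if the inputs are piecewise H\"older of order $s>1/4$ (Theorem~\ref{thm:filter}). The second case includes sawtooth signals. The resulting mean-square error is asymptotically locally minimax among all estimators (Theorem~\ref{thm:linear}).

Our main result is Theorem~\ref{thm:main}, which gives the optimal order of accuracy for $s\le1/4$, for every system in the class and near every admissible input. It shows that the Lie brackets of the input vector fields behave as extra unknown inputs, absent from the linearization. For merely bounded inputs, these extra inputs range over the $L^5$ ball of radius $\eps^{4/5}$.

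Consequently, for $s<1/4$, accuracy of order $\eps$ at all times is \emph{equivalent} to involutivity along the trajectory (Corollary~\ref{cor:dichotomy}). Adding sensors of the state does not remove the obstruction. It changes the exponent, in a way that we compute when a relative degree is defined (Corollary~\ref{cor:rates}).

\emph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q[0,T]$, $[\cdot]_s$ for the H\"older seminorm and $\dagger$ for the pseudoinverse. We set $\|u\|_{C^s}=\|u\|_\infty+[u]_s$ and $\|u\|_*=\|u\|_\infty+\|\dot u\|_2$. The Lie bracket is $[g,g']=Dg'\,g-Dg\,g'$. For $\alpha,\beta\in\bR^p$, the vector $\alpha\wedge\beta$ has entries $\frac12(\alpha_i\beta_j-\alpha_j\beta_i)$, $i<j$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to sufficiently small $\eps$. Their constants do not depend on $\eps$, $t$ or the input, except that they may depend on a nominal input that has been fixed in a statement.

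\section{Problem Statement}\label{sec:problem}

We consider, for $0\le t\le T$, the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dd x&=\big(f(x)+G(x)d(t)\big)\dd t+\eps W\dd w, & x(0)&=x_0+\eps\zeta,\\
\dd y&=h(x)\dd t+\eps\,\dd v, & y(0)&=0.
\end{aligned}
\end{equation}
Here $x\in\bR^n$ is the state, $y\in\bR^l$ is the integrated measurement, $d(t)\in\bR^p$ is an unknown deterministic input, and $G=[g_1\ \cdots\ g_p]$. The standard Brownian motions $w,v$ and the vector $\zeta\sim\mathcal N(0,P_0)$ are independent. The model $(f,G,h,W,x_0,P_0)$ and $\eps$ are known, and the constant matrices $W$ and $P_0$ may be singular. We denote by $x^d$ the trajectory with input $d$ and $\eps=0$. The following assumptions on the model and on a set $\mathcal D$ of inputs hold throughout.

\begin{assump}\label{A1}
There are a known $s\in[0,1/3]$ and a constant $L$ such that every $d\in\mathcal D$ is measurable with $\|d\|_\infty\le L$. If $s>0$, then $[0,T]$ splits into at most $L$ intervals, depending on $d$, on each of which $[d]_s\le L$.
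\end{assump}

\begin{assump}\label{A2}
The maps $f,G,h$ are smooth, $f$ and $G$ are globally Lipschitz, and ${\rm rk}(Dh(x)G(x))=p$ on the closure $\mathcal K$ of $\{x^d(t):d\in\mathcal D,\ 0\le t\le T\}$.
\end{assump}

The set $\mathcal K$ is compact. Smoother inputs are covered by $s=1/3$. Time-varying coefficients can be handled by appending $t$ to the state. Define
\[
C=Dh,\quad H=CG,\quad M=H^\dagger,\quad N=I-HM,\quad \Pi=I-GMC,\quad \Cb=C\Pi=NC .
\]
Near $\mathcal K$ these maps are smooth, $N$ is an orthogonal projection, $\Pi$ is a projection with kernel $\ran G$, and
\begin{equation}\label{eq:id}
MH=I,\qquad NH=0,\qquad M\Cb=0,\qquad \Cb^\top H=0 .
\end{equation}

The component of the state along $\ran G$ cannot be estimated to order $\eps$ even for $\dot x=d$, $h(x)=x$, which is the classical problem of pointwise nonparametric regression. We therefore use the loss
\[
\ell(\hat x,x)=\min\big\{1,\ |\Pi(x)(\hat x-x)|+|\hat x-x|^2\big\}.
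\]
The first term is the \emph{transversal error}, such as the cross-track error of a vehicle. The second term rules out estimates that are far from $x$. It also makes the loss invariant, up to constants, under smooth changes of coordinates.

Fix any $\kappa>0$ and put
\[
\delta=\eps^{0.51},\qquad q=\frac{4s+5}{2s+1}\le5 .
\]
Note that $\delta^2=o(\eps)$. For a nominal input $d^\circ\in\mathcal D$, write $x^\circ=x^{d^\circ}$ and let
\[
\mathcal U(d^\circ)=\Big\{d^\circ+u:\ \|u\|_{C^s}\le\kappa,\ \sup_t\Big|\int_0^tu\Big|\le\delta\Big\}.
\]
An estimator is any measurable, possibly randomized, function of $y$ on $[0,T]$. Its local risk and the local minimax risk are
\[
R(\hat x,d^\circ)=\sup_{d\in\mathcal U(d^\circ)}\big(\bE_d\,\ell(\hat x,x(T))^2\big)^{1/2},\qquad R^*(d^\circ)=\inf_{\hat x}R(\hat x,d^\circ).
\]

\emph{Objective.} We wish to determine $R^*(d^\circ)$ as $\eps\to0$, and to attain it with estimators that do not know $d^\circ$. Our lower bounds hold even for estimators that do know it.

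\section{Preliminary Material}\label{sec:prelim}

\subsection{The Linearized Bound and the Bracket Modulus}

Let $\tilde\Gamma$ be the matrix with columns $[g_i,g_j]$, $i<j$, and let $\Gamma=\Pi\tilde\Gamma$. The input vector fields are \emph{involutive at $x$} if $\Gamma(x)=0$, that is, if all their brackets lie in $\ran G(x)$. This always holds when $p=1$.

Given an input $d$, evaluate all matrices along $x^d$ and set
\[
A=Df+\textstyle\sum_id_iDg_i,\qquad F=\dot\Pi+\Pi A,\qquad E=FG=\Pi(AG-\dot G).
\]
The $i$th column of $E$ is
\begin{equation}\label{eq:E}
\Pi[g_i,f]+\textstyle\sum_jd_j\,\Pi[g_i,g_j].
\end{equation}
The linearized dynamics are $\dd e=(Ae+Gu)\dd t+\eps W\dd w$. In terms of $\xi=\Pi e$ and $a=MCe$ we have $e=\xi+Ga$, and the linearized model becomes
\begin{equation}\label{eq:red}
\dd\xi=(F\xi+Ea)\dd t+\eps\Pi W\dd w,\qquad \dd z=(\Cb\xi+Ha)\dd t+\eps\,\dd v .
\end{equation}
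With $a$ regarded as the unknown input, this is a system of the type studied in \cite{YZF}, and its feedthrough matrix has full column rank. Its MVU error covariance is $\eps^2P_d$, where $P=P_d$ solves
\begin{equation}\label{eq:ric}
\dot P=FP+PF^\top+\Pi WW^\top\Pi^\top+EMM^\top E^\top-P\Cb^\top\Cb P,\qquad P(0)=\Pi P_0\Pi^\top .
\end{equation}

Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi=\dot\Pi(I-\Pi)$. Hence, for any forcing $g$, a solution of $\dot\xi=F\xi+\Pi g$ satisfies $\frac{\dd}{\dd t}(I-\Pi)\xi=-\dot\Pi(I-\Pi)\xi$. It therefore stays in $\ran\Pi$ if it starts there. The matrix $P$ lies between $0$ and the solution of \eqref{eq:ric} without its last term. So $P$ is bounded and Lipschitz, and $\ran P\subset\ran\Pi$.

The next quantity measures what linearization misses.

\begin{defn}[Bracket modulus]\label{def:Omega}
With the matrices evaluated along $x^d$, let
\[
\Omega(d,\eps)=\sup\Big\{|\xi(T)|:\ \dot\xi=F\xi+\Gamma b,\ \ \xi(0)=0,\ \ \int_0^T|b|^q\le\eps^4,\ \ \int_0^T|\Cb\xi|^2\le\eps^2\Big\}.
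\]
\end{defn}

Clearly $\Omega\lesssim\eps^{4/q}\le\eps^{4/5}$.

\subsection{Expansion about a Nearby Input}

We call an input $d$ \emph{close} to $d^\circ\in\mathcal D$ if $d=O(1)$ and $\int_0^t(d-d^\circ)=O(\delta)$. The difference $d-d^\circ$ itself need not be small. We shall often use the following consequence of integration by parts: if $\int_0^tU=O(\eta)$ and $\|V\|_*\lesssim1$, then $\int_0^tUV=O(\eta)$.

\begin{lem}\label{lem:weak}
If $d$ is close to $d^\circ$, then $x^d-x^\circ=O(\delta)$, and the transition matrices of $F_d$ and $F_{d^\circ}$ differ by $O(\delta)$. Moreover,
\[
P_d-P_{d^\circ}=O(\delta+\|E_d-E_{d^\circ}\|_2),\qquad \eps+\Omega(d,\eps)\asymp\eps+\Omega(d^\circ,\eps).
\]
\end{lem}

\begin{proof}
We have $x^d-x^\circ=\int_0^tO(|x^d-x^\circ|)+\int_0^tG(x^\circ)(d-d^\circ)$. The last integral is $O(\delta)$, so Gronwall's inequality gives the first claim.

Since $F_d=F_0(x^d)+\sum_id_iF_i(x^d)$ with smooth $F_i$, it follows that $\int_0^t(F_d-F_{d^\circ})=O(\delta)$. The transition matrices and $P$ are bounded and Lipschitz, so the same argument applies to their differential equations.

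Finally, let $b$ be feasible in Definition~\ref{def:Omega} for one of the two inputs. The two corresponding responses $\xi$, and the two outputs $\Cb\xi$, differ by $O(\delta\|b\|_1)=O(\delta\eps^{4/5})=O(\eps)$. Hence a fixed multiple of $b$ is feasible for the other input.
\end{proof}

We call $(\zeta,w)$ \emph{typical} if $|\zeta|+[w]_{2/5}\le\eps^{-0.01}$, and $v$ typical if $[v]_{2/5}\le\eps^{-0.01}$. These variables have moments of all orders, so atypical noise has probability $O(\eps^4)$. We record that $\eps^{0.99}\le\delta^{29/15}$. All integrals against $\dd w$ below have absolutely continuous integrands and are defined pathwise, by parts.

\begin{lem}\label{lem:expand}
Let $d$ and $\bar d$ be close to $d^\circ$, let $(\zeta,w)$ be typical, and let $x$ solve \eqref{eq:sys} with input $d$. Form all matrices with $\bar d$ and $\bar x=x^{\bar d}$, and put
\[
\alpha(t)=\int_0^t(d-\bar d),\qquad b=\alpha\wedge\dot\alpha .
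\]
Then $x-\bar x=e+O(\delta^2)$ and $e=O(\delta)$, where
\begin{equation}\label{eq:e}
\dd e=(Ae+G\dot\alpha+\tilde\Gamma b)\dd t+\eps W\dd w,\qquad e(0)=\eps\zeta .
\end{equation}
The components $\xi=\Pi e$ and $a=MCe$ satisfy
\begin{equation}\label{eq:xi}
\dd\xi=(F\xi+Ea+\Gamma b)\dd t+\eps\Pi W\dd w,\qquad h(x)-h(\bar x)=\Cb\xi+Ha+O(\delta^2).
\end{equation}
Moreover, $a=\beta+O(\delta^2)$ for a function $\beta$ with $|\beta-\alpha|+|\dot\beta-\dot\alpha|\lesssim\delta$. The value $\beta(t)$ depends on $\bar d$ only through its restriction to $[0,t]$.
\end{lem}

\begin{proof}
Extend $w$ by zero to negative times. Let $w_1(t)$ be the average of $\eps w$ over $[t-\delta,t]$, and let $w_2=\eps w-w_1$. Then $|w_1|+|\dot w_1|\lesssim\delta$ and $|w_2|\lesssim\delta^2$. As in Lemma~\ref{lem:weak}, $X=x-\bar x$ is $O(\delta)$. Taylor's formula gives
\[
\dd X=\Big(AX+G\dot\alpha+\sum_j\dot\alpha_jDg_jX+O(\delta^2)\Big)\dd t+\eps W\dd w .
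\]
It follows that $\eta=X-G\alpha-Ww_2$ satisfies $|\eta|+|\dot\eta|\lesssim\delta$. Substituting for $X$ in the sum, we find
\[
\sum_j\dot\alpha_jDg_jX=\tilde\Gamma b+\frac12\sum_{i,j}\frac{\dd(\alpha_i\alpha_j)}{\dd t}Dg_j\,g_i+\sum_j\dot\alpha_jDg_j\,\eta+O(\delta^2).
\]
By parts, both sums on the right have running integrals $O(\delta^2)$. Thus $X-e=\int_0^tA(X-e)+O(\delta^2)$, and Gronwall's inequality gives $X=e+O(\delta^2)$. Equation \eqref{eq:xi} follows from $\Pi G=0$ and Taylor's formula for $h$. For the last claims, take $\beta=\alpha+MC\eta$.
\end{proof}

Compared with \eqref{eq:red}, equation \eqref{eq:xi} contains one new term, $\Gamma b$. Here $b$ is the rate at which the integrated input error sweeps area.

\section{Algorithms and Optimality}\label{sec:alg}

\subsection{Bracket-Corrected Input \& State Estimator (BRISE)}

The filter has three parts, which run simultaneously.

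\emph{1) Pilot estimates.} Put $y(t)=t\,h(x_0)$ for $t<0$. In the spirit of the finite-difference filter of \cite{YZF}, but with a delay, let
\begin{equation}\label{eq:pilot}
\begin{aligned}
Y(t)&=\delta^{-2}\big(y(t-\delta)-2y(t-2\delta)+y(t-3\delta)\big),\\
\bar d&=M(\bar x)\big(Y-C(\bar x)f(\bar x)\big),\qquad \dot{\bar x}=f(\bar x)+G(\bar x)\bar d,\qquad \bar x(0)=x_0 .
\end{aligned}
\end{equation}
If $\bar x$ blows up or reaches a point where $H$ loses rank, the estimator returns $x_0$. All matrices below, including $P$, are formed with $\bar d$ and $\bar x$.

\emph{2) Differentiation on a finer scale.} Let $\mathcal S_\tau$ be convolution with the symmetric triangular probability density on $[0,2\tau]$. Let $\Lambda_\tau$ be the convolution kernel of $I-(I-\mathcal S_\tau)^3$. It is Lipschitz, is supported in $[0,6\tau]$, and equals $\tau^{-1}\Lambda_1(\cdot/\tau)$. Define
\begin{equation}\label{eq:nu}
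\dd z=\dd y-h(\bar x)\dd t,\qquad \dd\nu=M\dd z,\qquad \Theta_\tau(t)=\int_0^t\dot\Lambda_\tau(t-t')\,\dd\nu(t').
\end{equation}
Thus $\dd\nu$ is a noisy observation of approximately $\alpha\,\dd t$, and $\Theta_\tau$ estimates $\dot\alpha$.

\emph{3) Correction.} With $\tau=\eps^{4/(4s+5)}$ and $\hat\xi(0)=0$, solve the It\^o equation
\begin{equation}\label{eq:filter}
\dd\hat\xi=F\hat\xi\,\dd t+E\,\dd\nu+P\Cb^\top(\dd z-\Cb\hat\xi\,\dd t)+\mathbf 1_{t\ge\delta}\,\Gamma\,(\dd\nu\wedge\Theta_\tau),\qquad \hat x=\bar x+\hat\xi .
\end{equation}
The first three terms form the MVU filter for \eqref{eq:red}. The last term estimates $\Gamma b\,\dd t$.

We now state the properties of this filter. The proofs are in the Appendix. The pilot already gives coarse estimates of the whole state and, if $s>0$, of the input.

\begin{lem}[Accuracy of the pilot]\label{lem:pilot}
Let $d\in\mathcal U(d^\circ)$ and let the noise be typical. Then \eqref{eq:pilot} has a solution on $[0,T]$, and $\bar d$ is close to $d^\circ$. There is a union $\mathcal Z$ of $O(1)$ intervals of length $3\delta$ such that $|d-\bar d|\lesssim\delta^s$ and $[d-\bar d]_s\lesssim1$ on each interval of $[0,T]\setminus\mathcal Z$. In particular, $\|d-\bar d\|_2\lesssim\delta^s$.
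\end{lem}

The linearized covariance is a lower bound for all estimators, including biased and nonlinear ones.

\begin{thm}[Linearized lower bound]\label{thm:linear}
Under Assumptions \ref{A1} and \ref{A2}, for each fixed $d^\circ\in\mathcal D$,
\[
\liminf_{\eps\to0}\ \eps^{-2}R^*(d^\circ)^2\ \ge\ \tr P_{d^\circ}(T).
\]
\end{thm}

The next theorem gives conditions under which this bound is attained.

\begin{thm}[Efficiency of BRISE]\label{thm:filter}
Under Assumptions \ref{A1} and \ref{A2}, the estimate $\hat x=\hat x(T)$ of \eqref{eq:filter} satisfies $R(\hat x,d^\circ)\lesssim\eps+\eps^{4/q}$ for all $d^\circ\in\mathcal D$. Suppose in addition that
\begin{enumerate}[(i)]
\item $s>1/4$, or
\item $\Gamma(x^\circ(t))=0$ for all $t\in[0,T]$.
\end{enumerate}
Then $\eps^{-1}\Pi(x(T))(\hat x-x(T))$ converges in law to $\mathcal N(0,P_{d^\circ}(T))$ under any inputs in $\mathcal U(d^\circ)$, and
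\[
\lim_{\eps\to0}\eps^{-2}R(\hat x,d^\circ)^2=\lim_{\eps\to0}\eps^{-2}R^*(d^\circ)^2=\tr P_{d^\circ}(T).
\]
\end{thm}

\subsection{Optimal Accuracy for Rough Inputs}

For $s\le1/4$, the bracket modulus accounts for the entire loss in the order of accuracy.

\begin{thm}[Exact order of the minimax risk]\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold with $0\le s\le1/4$. Then, uniformly in $d^\circ\in\mathcal D$,
\[
\eps+R^*(d^\circ)\ \asymp\ \eps+\Omega(d^\circ,\eps).
\]
A single randomized estimator, depending only on the model, $s$, $\eps$ and $T$, satisfies $R(\hat x,d^\circ)\lesssim\eps+\Omega(d^\circ,\eps)$ for all $d^\circ\in\mathcal D$.
\end{thm}

For a fixed $d^\circ$ with $P_{d^\circ}(T)\ne0$, Theorem~\ref{thm:linear} allows us to drop the term $\eps$ on the left. The estimator is constructed in Appendix~\ref{app:upper}. It replaces the single window $\tau$ of BRISE by several windows chosen from the data. It uses only measurements up to time $T$, but it is not recursive.

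\begin{rem}
The exponent $q$ has a simple origin. A closed loop of $\alpha$ of duration $\tau$ can have amplitude $\tau^{1+s}$, so it sweeps area at the rate $|b|\approx\tau^{1+2s}$. Replacing the loop by its negative leaves the area unchanged, but reverses its first-order trace in the output. A train of loops with random signs is undetectable as long as the \emph{squares} of their output energies $\tau^{2s+3}$ sum to less than about $\eps^4$. This is the constraint $\int|b|^q\lesssim\eps^4$.
\end{rem}

\section{Involutivity \& Exact Exponents}\label{sec:rates}

We now evaluate $\Omega$ for a fixed $d^\circ$. Say that the brackets have \emph{relative degree $r\ge1$} if $\Gamma$ has constant nonzero rank along $x^\circ$ and there are Lipschitz matrix functions $\Gamma_1,\dots,\Gamma_r$ on $[0,T]$ with the following properties:
\begin{itemize}
\item the columns of $\Gamma_1$ form a basis of $\ran\Gamma$;
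\item $\Gamma_{j+1}=F\Gamma_j-\dot\Gamma_j$ and $\Cb\Gamma_j=0$ for $j<r$;
\item $\Cb\Gamma_r$ is injective for every $t$.
\end{itemize}
Put
\[
\gamma_r=\frac{2r(8s+4)+4-4s}{2r(4s+5)+3},\qquad \gamma_\infty=\frac4q=\frac{8s+4}{4s+5}.
\]
For $s<1/4$ these exponents are less than one. For $s=0$ they are $\frac{12}{13},\frac{20}{23},\frac{28}{33},\dots$, with limit $\frac45$.

\begin{cor}\label{cor:rates}
Let Assumptions \ref{A1} and \ref{A2} hold with $s<1/4$, and fix $d^\circ\in\mathcal D$.
\begin{enumerate}[(a)]
\item If $\Gamma(x^\circ(T))\ne0$, then $\eps^{\gamma_1}\lesssim R^*(d^\circ)\lesssim\eps^{\gamma_\infty}$.
\item If the brackets have relative degree $r$, then $R^*(d^\circ)\asymp\eps^{\gamma_r}$.
\item If $l=p$ and $\Gamma$ does not vanish identically along $x^\circ$, then $R^*(d^\circ)\asymp\eps^{\gamma_\infty}$, and BRISE attains this order.
\end{enumerate}
\end{cor}

\begin{proof}
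By Theorem~\ref{thm:main}, it suffices to prove the bounds for $\Omega$. Define $t_*$ by $\eps^{4/q}t_*^{\,r+1/2-1/q}=\eps$. Since $q>4$, we have $t_*\to0$, and
\[
\eps^{\gamma_r}=\eps^{4/q}t_*^{\,1-1/q}=\eps\,t_*^{\,1/2-r}.
\]

(a) Take $r=1$ and a unit vector $b^0$ with $\Gamma(x^\circ(T))b^0\ne0$. Let $b=\eps^{4/q}t_*^{-1/q}b^0$ on $[T-t_*,T]$ and $b=0$ before. Then $|\xi(T)|\asymp\|\xi\|_\infty\asymp\eps^{\gamma_1}$ and $\|\Cb\xi\|_2\lesssim\eps^{\gamma_1}t_*^{1/2}=\eps$. So a fixed multiple of $b$ is feasible. The upper bound is $\Omega\lesssim\eps^{4/q}$.

(b) Since the rank is constant, replacing $\Gamma$ by $\Gamma_1$ changes $\Omega$ only by constant factors. Let $b_j$ be the $j$-fold integral of $b$ from $0$. Differentiation shows that
\[
\xi=\sum_{j=1}^r\Gamma_jb_j+\eta,\qquad \dot\eta=F\eta+(F\Gamma_r-\dot\Gamma_r)b_r,\qquad \eta(0)=0 .
\]
Hence $\Cb\xi=\Cb\Gamma_rb_r+\Cb\eta$, and $|b_r|\lesssim|\Cb\xi|+|\eta|$. For feasible $b$, Gronwall's inequality now gives $\|\eta\|_\infty+\|b_r\|_2\lesssim\eps$. The Sobolev inequality, rescaled to $[T-t_*,T]$, yields
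\[
|b_j(T)|\lesssim t_*^{\,j-r-1/2}\|b_r\|_2+t_*^{\,j-1/q}\|b\|_q\lesssim t_*^{\,j-1}\eps^{\gamma_r}.
\]
Thus $\Omega\lesssim\eps^{\gamma_r}$. Conversely, the pulse from (a), with the present $t_*$, gives $\|\Cb\xi\|_2\lesssim\|b_r\|_2\lesssim\eps$ and $|\xi(T)|\asymp\eps^{\gamma_r}$.

(c) Here $N=0$, so $\Cb=0$ and $\Omega$ is a positive constant times $\eps^{4/q}$. The claim about BRISE follows from Theorem~\ref{thm:filter}.
\end{proof}

Applying Theorem~\ref{thm:filter} and Corollary~\ref{cor:rates}(a) on each horizon gives the following criterion.

\begin{cor}[When linearization gives the right order]\label{cor:dichotomy}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $d^\circ\in\mathcal D$. Then $R^*(d^\circ)=O(\eps)$ for each horizon $T'\in(0,T]$ if and only if $s\ge1/4$ or the input vector fields are involutive at every point of $x^\circ$.
\end{cor}

\section{Illustrative Examples}\label{sec:examples}

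\subsection{Tracking a Vehicle with Unknown Commands}

Consider the unicycle $\dot x_1=d_1\cos x_3$, $\dot x_2=d_1\sin x_3$, $\dot x_3=d_2$, whose entire pose is measured: $h(x)=x$. Let $\mathbf n=(-\sin x_3,\cos x_3,0)^\top$. Then $\Pi=\Cb=\mathbf n\mathbf n^\top$, so the transversal error is the cross-track error. Since $\Gamma=-\mathbf n$, the bracket has relative degree one along every trajectory.

The linearized model predicts a cross-track error of order $\eps$ without any regularity of the commands. If the commands are only known to be bounded, the true optimum is of order $\eps^{12/13}$. For $s<1/4$ it is of order $\eps^{(12s+12)/(8s+13)}$. For piecewise Lipschitz commands with a bounded number of jumps, BRISE with $s=1/3$ attains the linearized prediction, including its constant.

\subsection{The Effect of Sensor Placement}

Let $r\ge1$, and consider
\[
\dot x_1=d_1,\qquad \dot x_2=d_2,\qquad \dot x_3=x_1d_2,\qquad \dot x_{j+1}=x_j\quad(3\le j\le r+1),
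\]
with $h(x)=(x_1,x_2,x_{r+2})$, $x_0=0$ and $d^\circ=0$. Here $\Gamma_j$ is the $(j+2)$th coordinate vector, so the relative degree is $r$. For merely bounded inputs, $R^*(0)\asymp\eps^{(8r+4)/(10r+3)}$. Without the third sensor, $R^*(0)\asymp\eps^{4/5}$. Thus every exponent in Corollary~\ref{cor:rates} occurs.

\section{Conclusion}

For input-affine systems that satisfy the rank condition and have no feedthrough, we determined the optimal order of the transversal state error in small noise. The linearized MVU bound is exact for involutive input fields and for inputs with piecewise H\"older exponent above $1/4$. For rougher inputs, the Lie brackets act as additional unknown inputs, and the optimal order is given by a linear control problem.

We have not determined the sharp constant for noninvolutive systems with $s\le1/4$. Direct feedthrough, failure of the rank condition, unknown $s$ and unbounded horizons are also not treated. The pilot window $\delta$ was chosen to simplify the proofs and was not tuned for moderate noise levels.

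\appendix

We first analyze the pilot and the area estimate. We then prove the upper bounds in Theorems \ref{thm:filter} and \ref{thm:main}, and finally the two lower bounds.

\subsection{Proof of Lemma \ref{lem:pilot}}

Let $y^d(t)=\int_0^th(x^d)$, where $x^d=x_0$ for $t<0$. Gronwall's inequality gives $x-x^d=O(\eps^{0.99})$, so $[y-y^d]_{2/5}\lesssim\delta^{29/15}$. Write $Y=Y_1+Y_2$, where $Y_1$ comes from $y^d$ and $Y_2$ from $y-y^d$. The H\"older bound yields
\[
|Y_2|\lesssim\delta^{1/3},\qquad \Big|\int_0^tY_2\Big|\lesssim\delta^{4/3},\qquad |Y_2(t)-Y_2(t')|\lesssim\delta^{-1/15}\min\{|t-t'|,\delta\}^{2/5}\le|t-t'|^{1/3}.
\]

The function $Y_1$ is the convolution of $\ddot y^d$ with a probability density on $[\delta,3\delta]$. For $t>0$ we have $\ddot y^d=C(f+Gd)$, evaluated along $x^d$, which is bounded and piecewise $s$-H\"older. Hence $Y=O(1)$ and $\int_0^t(Y-\ddot y^d)=O(\delta)$. Let $\mathcal Z$ be the union of the intervals $[t_i,t_i+3\delta]$, where $t_i$ runs over $0$ and the break points of $d^\circ$. On each remaining interval, $[Y]_s\lesssim1$ and $|Y-\ddot y^d|\lesssim\delta^s$.

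The pilot solves $\dot{\bar x}=(\Pi f)(\bar x)+(GM)(\bar x)Y$. Since $d=M(\ddot y^d-Cf)$ along $x^d$, the trajectory $x^d$ solves the same equation with $\ddot y^d$ in place of $Y$. The argument of Lemma~\ref{lem:weak} gives $\bar x-x^d=O(\delta)$ as long as $\bar x$ stays in a fixed small neighborhood of $\mathcal K$. Therefore it never leaves that neighborhood. Finally,
\[
\bar d-d=M(x^d)(Y-\ddot y^d)+O(\delta).
\]
This gives closeness and the pointwise bound. The H\"older bound follows from \eqref{eq:pilot}, because $\bar x$ is Lipschitz. \hfill$\square$

\subsection{Error of the Area Estimate}\label{app:area}

Fix $d\in\mathcal U(d^\circ)$. Let $\mathcal F_t$ be generated by $\zeta$, the whole path of $w$, and $v$ on $[0,t]$, with $\mathcal F_t=\mathcal F_0$ for $t<0$.

For the analysis of upper bounds, we restrict to the $\mathcal F_0$-event that $(\zeta,w)$ is typical. We also feed the pilot with $v$ stopped when its H\"older seminorm first reaches $\eps^{-0.01}$. These changes affect only an event of probability $O(\eps^4)$, which is negligible since $\ell\le1$.

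The conclusions of Lemmas \ref{lem:expand} and \ref{lem:pilot} now hold surely. By \eqref{eq:id},
\[
\dd\nu=(\beta+\rho)\dd t+\eps M\dd v,\qquad \rho=O(\delta^2),\quad \beta=O(\delta),\quad \dot\beta=O(1),\quad \|\dot\beta\|_2\lesssim\delta^s .
\]
Because of the delay in \eqref{eq:pilot}, the variables $M(t)$, $\beta(t)$ and $\rho(t)$ are $\mathcal F_{t-\delta}$-measurable.

\begin{lem}\label{lem:area}
Let $\psi_j$ be finitely many absolutely continuous weights such that $\psi_j(t)$ is $\mathcal F_{t-\delta}$-measurable, and let $\eps^{4/5}\le\tau_j\le\delta/6$. Then
\[
\bE\,\Big|\sum_j\Big(\int_\delta^T\psi_j^\top(\dd\nu\wedge\Theta_{\tau_j})-\int_0^T\psi_j^\top b\,\dd t\Big)\Big|^2\lesssim\bE\,\mathcal B^2,
\]
where
\[
\mathcal B=\Big\|\sum_j\tau_j^{1+2s}|\psi_j|\Big\|_1+\eps^2\Big\|\sum_j\tau_j^{-3/2}|\psi_j|\Big\|_2+\sum_j\big(\eps\delta^s\|\psi_j\|_\infty+\delta^2\|\psi_j\|_*\big).
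\]
\end{lem}

\begin{proof}
We drop the index $j$ until the last step. Let $J$ be the skew matrix defined by $\psi^\top(c\wedge c')=c^\top Jc'$ for all $c,c'\in\bR^p$. For $t\ge\delta$,
\[
\Theta_\tau=\Lambda_\tau*\dot\beta+\dot\Lambda_\tau*\rho+\eps V,\qquad V(t)=\int\dot\Lambda_\tau(t-t')M\,\dd v(t').
\]
We expand $\int_\delta^T(\dd\nu)^\top J\Theta_\tau$ into nine terms and treat them in four steps.

\emph{Step 1: the main term $\int_\delta^T\beta^\top J(\Lambda_\tau*\dot\beta)$.} We have
\[
\beta^\top J\dot\beta-\alpha^\top J\dot\alpha=\beta^\top J(\dot\beta-\dot\alpha)+(\beta-\alpha)^\top J\dot\alpha .
\]
Integrate the last term by parts, and use $b=O(\delta)$ on $[0,\delta]$. This gives
\[
\int_\delta^T\beta^\top J\dot\beta=\int_0^T\psi^\top b+O(\delta^2\|\psi\|_*).
\]
From now on set $J=0$ outside $[\delta,T]$, so that its total variation is $O(\|\psi\|_*)$. Extend $\beta$ as a constant beyond $T$. The smoothing bias is
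\[
\int\beta^\top J(I-\mathcal S_\tau)^3\dot\beta=\int\big((I-\mathcal S_\tau^*)^2(J^\top\beta)\big)^\top(I-\mathcal S_\tau)\dot\beta ,
\]
where $\mathcal S_\tau^*$ is the adjoint in $L^2(\bR)$. Taking $J^\top(t)$ outside $(I-\mathcal S_\tau^*)^2$ causes an error of at most a constant times $\delta\operatorname{Var}(J;[t,t+4\tau])$. The integral of this error is $O(\delta\tau\|\psi\|_*)$.

Suppose that $[t-2\tau,t+4\tau]$ lies in one interval of $[0,T]\setminus\mathcal Z$. The oscillation of $\dot\beta$ on it is $O(\tau^s+\delta)=O(\tau^s)$. Hence
\[
|(I-\mathcal S_\tau)\dot\beta(t)|\lesssim\tau^s,\qquad |(I-\mathcal S_\tau^*)^2\beta(t)|\lesssim\tau^{1+s}.
\]
The other times in $[\delta,T]$ have measure $O(\delta)$, and there the product of these two factors is $O(\tau)$. The bias is therefore $O(\tau^{1+2s}\|\psi\|_1+\delta^2\|\psi\|_*)$.

\emph{Step 2: the other terms without $v$.} Let
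\[
m(t')=\int\dot\Lambda_\tau(t-t')J^\top(t)\beta(t)\,\dd t=-\int\Lambda_\tau(t-t')\,\dd(J^\top\beta)(t).
\]
Young's inequality, with the jumps at $\delta$ and $T$ counted separately, gives
\begin{equation}\label{eq:m}
\|m\|_2\lesssim\delta^s\|\psi\|_\infty+\delta\|\dot\psi\|_2+\delta\tau^{-1/2}\|\psi\|_\infty\lesssim\delta^s\|\psi\|_\infty+\eps^{0.11}\|\psi\|_* .
\end{equation}
So $\int\beta^\top J(\dot\Lambda_\tau*\rho)=\int m^\top\rho=O(\delta^2\|\psi\|_*)$. Also $|\dot\Lambda_\tau*\rho|\lesssim\delta^2/\tau\le\eps^{0.22}\le\delta^s$, so that
\begin{equation}\label{eq:theta}
\big\|J(\Lambda_\tau*\dot\beta+\dot\Lambda_\tau*\rho)\big\|_2\lesssim\delta^s\|\psi\|_\infty .
\end{equation}
The integral of this function against $\rho$ is $O(\delta^2\|\psi\|_\infty)$.

\emph{Step 3: three terms linear in $v$.} The factor $\beta^\top J(t)$ is $\mathcal F_{t-\delta}$-measurable and $6\tau\le\delta$. Hence $m$ is adapted, and the stochastic Fubini theorem gives $\eps\int\beta^\top JV\,\dd t=\eps\int m^\top M\,\dd v$. Two further terms form the It\^o integral of the function in \eqref{eq:theta} against $\eps M\dd v$. By the It\^o isometry, \eqref{eq:m}, \eqref{eq:theta} and $\eps^{1.11}\le\delta^2$, these terms, summed over $j$, are controlled by the last sum in $\mathcal B$.

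\emph{Step 4: the last two terms.} Summed over $j$, they are $\eps\int\rho^\top U\,\dd t$ and $\eps^2\int U^\top M\,\dd v$, where $U=\sum_jJ_jV_j$. Since $\delta^2\le\eps$, both have second moment $O(\eps^4\,\bE\|U\|_2^2)$. We have $\bE[|V_j(t)|^2\mid\mathcal F_{t-\delta}]\lesssim\tau_j^{-3}$. The conditional Minkowski inequality therefore gives
\[
\bE\big[|U(t)|^2\mid\mathcal F_{t-\delta}\big]\lesssim\Big(\sum_j\tau_j^{-3/2}|\psi_j(t)|\Big)^2 ,
\]
which accounts for the second term of $\mathcal B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

Let $\tilde\xi=\xi-\hat\xi$. Let $\Psi$ be the fundamental matrix of $F-P\Cb^\top\Cb$, with $\Psi(0)=I$. By \eqref{eq:id}, \eqref{eq:xi} and \eqref{eq:filter},
\begin{equation}\label{eq:err}
\tilde\xi(T)=\eps\Psi(T)\Big(\Pi(x_0)\zeta+\int_0^T\Psi^{-1}\Pi W\dd w-\int_0^T\Psi^{-1}(EM+P\Cb^\top)\dd v\Big)+\Psi(T)\mathcal A+O(\delta^2),
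\end{equation}
where
\[
\mathcal A=\int_0^T\Psi^{-1}\Gamma b\,\dd t-\int_\delta^T\Psi^{-1}\Gamma(\dd\nu\wedge\Theta_\tau).
\]

Apply Lemma~\ref{lem:area} to each row $\psi^\top$ of $\Psi^{-1}\Gamma$. Here $\|\psi\|_*\lesssim1$, $\eps^{4/5}\le\tau\le\eps^{12/19}\le\delta/6$, and $\tau^{1+2s}=\eps^2\tau^{-3/2}=\eps^{4/q}$. Thus
\[
\mathcal B\lesssim(\eps^{4/q}+\eps\delta^s)\|\psi\|_\infty+\delta^2 .
\]
In all cases, $\tilde\xi(T)=O(\eps+\eps^{4/q})$ in mean square. In case (i) we have $4/q>1$ and $s>0$. In case (ii) we have $\|\psi\|_\infty\lesssim\delta$. In both cases $\mathcal A=o(\eps)$ in mean square.

Next, in both cases $\|E_{\bar d}-E_{d^\circ}\|_2\to0$ uniformly. In case (ii) this follows directly from \eqref{eq:E}. In case (i) it follows from \eqref{eq:E}, Lemma~\ref{lem:pilot} and the interpolation bound $\|d-d^\circ\|_\infty\lesssim\delta^{s/(1+s)}$ on $\mathcal U(d^\circ)$. By Lemma~\ref{lem:weak} and its proof, $P$ and $\Psi$ then converge uniformly to their counterparts along $d^\circ$.

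We may therefore replace the coefficients in the first term of \eqref{eq:err} by those along $d^\circ$, at a cost of $o(\eps)$ in mean square. For the $\dd v$ integral this follows from the It\^o isometry. For the $\dd w$ integral, the change $D$ in the integrand satisfies $\dot D=O(1)$ and $\|D\|_\infty\le\eta$, with a deterministic $\eta\to0$. Averaging $w$ over windows of length $\eta$ then gives $|\int D\,\dd w|\lesssim\eta^{2/5}[w]_{2/5}$.

Hence $\tilde\xi(T)=\eps Z+o(\eps)$ in mean square, with $Z$ centered Gaussian. Since $M\Cb=0$, the Lyapunov equation for its covariance is solved by $P_{d^\circ}$. So $Z\sim\mathcal N(0,P_{d^\circ}(T))$ and $\Pi(x^\circ(T))Z=Z$.

Finally, $x-\hat x=\tilde\xi+Ga+O(\delta^2)$, where $a=O(\delta)$ and $\Pi(x)G(\bar x)=O(\delta)$. Therefore
\begin{equation}\label{eq:loss}
\Pi(x)(x-\hat x)=\Pi(x)\tilde\xi+O(\delta^2),\qquad |x-\hat x|^2\lesssim\delta^2+|\tilde\xi|^2,\qquad \ell\lesssim\delta^2+|\tilde\xi| .
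\end{equation}
This proves the first claim. In cases (i) and (ii), the bound $\min\{1,|\tilde\xi|^2\}\lesssim\eps^2|Z|^2+|\tilde\xi-\eps Z|$ shows that $\ell=\eps|Z|+o(\eps)$ in mean square. The remaining claims follow from \eqref{eq:loss} and Theorem~\ref{thm:linear}. \hfill$\square$

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}

\subsubsection{Splitting the Observation}
Draw an independent Brownian motion $v'$ and form $y^\pm=y\pm\eps v'$. The noises $v+v'$ and $v-v'$ are independent. Compute the pilot from $y^+$, and compute \eqref{eq:nu} from $y^-$. Include $v+v'$ in $\mathcal F_0$, and let $v-v'$ generate the rest of the filtration. The whole pilot is now $\mathcal F_0$-measurable, and Lemmas \ref{lem:pilot} and \ref{lem:area} hold with different constants. Let $\omega=\eps+\Omega(\bar d,\eps)$. By Lemma~\ref{lem:weak}, $\omega\lesssim\eps+\Omega(d^\circ,\eps)$.

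\subsubsection{Choice of Weights}
Fix a coordinate vector $\lambda\in\bR^n$. For $k\in L^2$, let $\varphi$ solve
\begin{equation}\label{eq:adj}
-\dot\varphi=F^\top\varphi-\Cb^\top k,\qquad \varphi(T)=\lambda,
\end{equation}
and put $\psi=\Gamma^\top\varphi$. For the linear system in Definition~\ref{def:Omega} and every $b\in L^q$,
\[
\lambda^\top\xi(T)=\int k^\top\Cb\xi+\int\psi^\top b,\qquad |\lambda^\top\xi(T)|\le\Omega(\bar d,\eps)\max\big\{\eps^{-4/q}\|b\|_q,\ \eps^{-1}\|\Cb\xi\|_2\big\}.
\]
By the Hahn-Banach theorem, the functional $(b,\Cb\xi)\mapsto\lambda^\top\xi(T)$ extends to $L^q\times L^2$ with the same bound. Let $k$ represent the second component of the extension. By the identity above, $\psi$ then represents the first. With $q'=q/(q-1)=(4s+5)/(2s+4)$, we obtain
\begin{equation}\label{eq:dual}
\eps^{4/q}\|\psi\|_{q'}+\eps\|k\|_2<\omega .
\end{equation}
To make the choice measurable, take the first $k$ that satisfies \eqref{eq:dual} in a fixed dense sequence in $L^2$. By \eqref{eq:adj}, $\|\varphi\|_*+\|\psi\|_*\lesssim\omega/\eps$.

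\subsubsection{Choice of Windows}
Let $\mu=\omega\eps^{-4/q}$, and let $\psi^{(j)}(t)$ be the projection of $\psi(t)$ onto the ball of radius $2^j\mu$. Put $\psi_0=\psi^{(0)}$ and $\psi_j=\psi^{(j)}-\psi^{(j-1)}$ for $j\ge1$. Let
\[
\tau_j=2^{j/(2s+4)}\eps^{4/(4s+5)} .
\]
Then $\sum_j\psi_j=\psi$, $|\psi_j|\le2^j\mu$ and $\|\psi_j\|_*\lesssim\|\psi\|_*$. For $j\ge1$, $\psi_j(t)$ vanishes unless $|\psi(t)|>2^{j-1}\mu$.

Since $\|\psi\|_\infty/\mu\lesssim\eps^{4/q-1}\le\eps^{-1/5}$, there are $O(\log(1/\eps))$ nonzero terms. For each of them, $\eps^{4/5}\le\tau_j\lesssim\eps^{2/3-1/20}=o(\delta)$.

Put $X=1+|\psi|/\mu$, so that $\int X^{q'}\lesssim1$ by \eqref{eq:dual}. Summing geometric series at each time gives
\[
\sum_j\tau_j^{1+2s}|\psi_j|\lesssim\omega X^{q'},\qquad \eps^2\sum_j\tau_j^{-3/2}|\psi_j|\lesssim\omega X^{q'/2}.
\]
Moreover,
\[
\eps\sum_j\|\psi_j\|_\infty\lesssim\eps\|\psi\|_\infty\lesssim\omega,\qquad \delta^2\sum_j\|\psi_j\|_*\lesssim\eps^{0.02}\log(1/\eps)\,\omega .
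\]
Hence $\mathcal B\lesssim\omega$ in Lemma~\ref{lem:area}.

\subsubsection{The Estimator}
Define $\hat x=\bar x(T)+\hat\xi$ coordinatewise by
\[
\lambda^\top\hat\xi=\int_0^Tk^\top N\,\dd z+\int_0^T\varphi^\top E\,\dd\nu+\sum_j\int_\delta^T\psi_j^\top(\dd\nu\wedge\Theta_{\tau_j}).
\]
By \eqref{eq:xi} and \eqref{eq:adj}, the quantity to be estimated is
\[
\lambda^\top\xi(T)=\int k^\top\Cb\xi+\int\varphi^\top Ea+\int\psi^\top b+\eps\varphi(0)^\top\Pi\zeta+\eps\int\varphi^\top\Pi W\dd w .
\]
By \eqref{eq:id}, the first two integrals are estimated with conditional root mean square error $O(\eps\|k\|_2+\eps\|\varphi\|_\infty)=O(\omega)$. The third is covered by Lemma~\ref{lem:area}. By parts, the last two terms are $O(\omega(|\zeta|+\|w\|_\infty))$. Together with \eqref{eq:loss}, this gives $R(\hat x,d^\circ)\lesssim\eps+\Omega(d^\circ,\eps)$. \hfill$\square$

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}

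All matrices are now formed with $d^\circ$. Choose a feasible pair $(b^*,\xi^*)$ in Definition~\ref{def:Omega} with $|\xi^*(T)|\ge\Omega/2$, and recall that $\xi^*=\Pi\xi^*$. Let $\vartheta\in(0,1)$ be a small constant, fixed below. We may assume that $\Omega/\eps$ exceeds a large constant depending on $\vartheta$, since otherwise there is nothing to prove.

\subsubsection{Cells}
Let $B=|b^*|+\eps^{4/q}$, where $b^*=0$ beyond $T$. Starting from $0$, cover $[0,T]$ by consecutive intervals $I$, each being the shortest interval of positive length with
\[
\int_IB=|I|^{2+2s}.
\]
The left side exceeds the right side when $0<|I|<\eps^{4/(4s+5)}$, and is smaller when $|I|=1$. So these intervals exist, and finitely many suffice. H\"older's inequality gives $|I|^{4s+6}\le\int_IB^q$. Therefore
\begin{equation}\label{eq:cells}
\sum_I|I|^{4s+6}\lesssim\eps^4,\qquad \max_I|I|^{2+2s}\lesssim\eps^{4/3},\qquad \sum_I|I|^{2s+4}\lesssim\eps^2 ,
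\end{equation}
where the last bound uses the Cauchy-Schwarz inequality. Discard the last interval if it extends beyond $T$.

\subsubsection{Loops}
Fix $\chi_1,\chi_2\in C_c^\infty(0,1)$ with $\frac12\int(\chi_1\dot\chi_2-\chi_2\dot\chi_1)=1$. Divide $I$ into equal parts indexed by the pairs $i<j$, and put $c_{ij}=\vartheta\int_Ib^*_{ij}$. On part $(i,j)$, let $\alpha_I$ have $i$th coordinate $|c_{ij}|^{1/2}\chi_1$ and $j$th coordinate $\operatorname{sign}(c_{ij})|c_{ij}|^{1/2}\chi_2$, with time rescaled to fit that part. Its other coordinates are zero, and it vanishes outside $I$. Then
\[
\int_I\alpha_I\wedge\dot\alpha_I=\vartheta\int_Ib^*,\qquad |\alpha_I|+|I|\,|\dot\alpha_I|+|I|^2|\ddot\alpha_I|\lesssim\vartheta^{1/2}|I|^{1+s}.
\]
Let $\alpha^\sigma=\sum_I\sigma_I\alpha_I$, with independent uniform signs $\sigma_I$. The signs do not affect the areas. So, for every $\sigma$,
\begin{equation}\label{eq:loops}
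\|\dot\alpha^\sigma\|_{C^s}\lesssim\vartheta^{1/2},\quad \alpha^\sigma=O(\eps^{2/3}),\quad \alpha^\sigma(T)=0,\quad \int_0^t(\alpha^\sigma\wedge\dot\alpha^\sigma-\vartheta b^*)=O(\eps^{4/3}).
\end{equation}

\subsubsection{Compensation along the Input Directions}
Since $\Pi\dot\Pi\Pi=0$, the vector $\dot\xi^*-A\xi^*-\tilde\Gamma b^*$ lies in $\ker\Pi$. It therefore equals $Gu^*$ for some $u^*$ with $\|u^*\|_q\lesssim\eps^{4/q}$. Extend $u^*$ by zero, and let $u^\eps$ be its smooth mollification at scale $\eps$. H\"older's inequality gives
\[
\|u^\eps\|_\infty\lesssim\eps^{3/q}=o(\delta),\qquad \|u^\eps\|_{C^s}\lesssim\eps^{3/q-s}\to0,\qquad \int_0^t(u^\eps-u^*)=O(\eps^{1+3/q}).
\]
For small $\vartheta$, all the inputs $d^\sigma=d^\circ+\dot\alpha^\sigma+\vartheta u^\eps$ thus belong to $\mathcal U(d^\circ)$.

Apply Lemma~\ref{lem:expand} with $d=d^\sigma$ and $\bar d=d^\circ$. The function $\alpha-\alpha^\sigma$ and its derivative are $O(\delta)$. Integration by parts and \eqref{eq:loops} therefore give $\int_0^t(b-\vartheta b^*)=O(\delta^2)$. The difference $\eta=e-\vartheta\xi^*-G\alpha^\sigma$ starts at $\eps\zeta$ and solves
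\[
\dd\eta=\big(A\eta+(AG-\dot G)\alpha^\sigma+\vartheta G(u^\eps-u^*)+\tilde\Gamma(b-\vartheta b^*)\big)\dd t+\eps W\dd w .
\]
Hence
\[
\|\eta\|_\infty\lesssim\delta^2+\eps(|\zeta|+\|w\|_\infty)+\sup_t\Big|\int_0^t(AG-\dot G)\alpha^\sigma\Big| .
\]
The complete cells contribute independent centered terms of size $O(|I|^{2+s})$ to the last integral. An incomplete cell contributes $O(\eps)$, by \eqref{eq:cells}. Doob's inequality and \eqref{eq:cells} show that the supremum is $O(\eps)$ in mean square.

Let hypothesis $0$ be $d=d^\circ$, and let hypothesis $1$ be $d=d^\sigma$ with random $\sigma$. We have found an event $\mathcal G$, determined by $(\sigma,\zeta,w)$ and of probability at least $0.9$, on which the following holds under hypothesis $i\in\{0,1\}$:
\begin{equation}\label{eq:hyp}
x(T)=x_i+O(\eps),\qquad \|h(x)-h(x^\circ)-iH\alpha^\sigma\|_2\le K\eps .
\end{equation}
Here $x_i=x^\circ(T)+i\vartheta\xi^*(T)$ denotes the target point of hypothesis $i$, and $K$ is a constant. The second bound uses $\|\Cb\xi^*\|_2\le\eps$.

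\subsubsection{Indistinguishability}
Let $Q_i$ be the law of $\dd y=(h(x^\circ)+iH\alpha^\sigma)\dd t+\eps\,\dd v$, averaged over $\sigma$. The loops have disjoint supports, and $\|H\alpha_I\|_2^2\lesssim\vartheta|I|^{2s+3}$. By \eqref{eq:cells} and $\cosh c\le e^{c^2/2}$,
\[
\int\Big(\frac{\dd Q_1}{\dd Q_0}\Big)^2\dd Q_0=\prod_I\cosh\big(\eps^{-2}\|H\alpha_I\|_2^2\big)\le e^{O(\vartheta^2)} .
\]
Fix $\vartheta$ so small that $Q_0$ and $Q_1$ are within $0.1$ in total variation.

Let $\hat x$ be any estimator. Put $\Delta=\vartheta|\xi^*(T)|$ and $\Pi^\circ=\Pi(x^\circ(T))$. Since $\Pi^\circ\xi^*(T)=\xi^*(T)$, the two events $S_i=\{|\Pi^\circ(\hat x-x_i)|\ge\Delta/2\}$ cover the sample space. Thus $Q_i(S_i)\ge0.45$ for some $i$. For this $i$, let $\pi=Q_i(S_i\mid\sigma)$. Then $\bE[\pi\mathbf 1_{\mathcal G}]\ge0.35$.

Write $\mathbb P_i$ for the true law under hypothesis $i$. On $\mathcal G$, the bound \eqref{eq:hyp}, the Cameron-Martin formula and the Cauchy-Schwarz inequality give $\pi^2\le e^{K^2}\mathbb P_i(S_i\mid\sigma,\zeta,w)$. By Jensen's inequality,
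\[
\mathbb P_i(S_i\cap\mathcal G)\ge0.35^2e^{-K^2}.
\]

On $S_i\cap\mathcal G$ the loss is at least $\Delta/4$. Indeed, a smaller loss would give $|\hat x-x(T)|\le\Delta^{1/2}$. Since $\Pi(x(T))-\Pi^\circ=O(\Delta)$, it would follow that
\[
|\Pi^\circ(\hat x-x_i)|\le\Delta/4+O(\Delta^{3/2})+O(\eps)<\Delta/2,
\]
because $\Delta\to0$ and $\Delta/\eps$ is large. A supremum over inputs dominates any average, so $R(\hat x,d^\circ)\gtrsim\Delta\gtrsim\Omega(d^\circ,\eps)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:linear}}

\subsubsection{Reduction to a Linear Gaussian Problem}
All matrices are again formed with $d^\circ$. Let $u_1,u_2,\dots$ span the $\bR^p$-valued polynomials. Fix $m$ and let $d=d^\circ+\eps\sum_{j\le m}\theta_ju_j$, with independent $\theta_j\sim\mathcal N(0,m)$.

With probability tending to one, $(\zeta,w)$ is typical and $|\theta|\le\eps^{-0.01}$. In that case $d\in\mathcal U(d^\circ)$. Lemma~\ref{lem:expand}, in which now $b=O(\eps^{1.98})$, gives $x-x^\circ=\eps e^1+O(\delta^2)$, where
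\[
\dd e^1=\Big(Ae^1+G\sum_{j\le m}\theta_ju_j\Big)\dd t+W\dd w,\qquad e^1(0)=\zeta .
\]
Given $(\theta,\zeta,w)$, the process $\eps^{-1}(y-\int h(x^\circ))$ is a Brownian motion with drift $Ce^1+o(1)$. Its joint law with $(\theta,\zeta,w)$ therefore converges in total variation to that of the observation $z$ in \eqref{eq:red}, taken with $\eps=1$, $\xi=\Pi e^1$ and $a=MCe^1$. Let $P^m$ be the posterior covariance of $\xi(T)$ in this Gaussian model.

Fix $K>0$ and let $\Pi^\circ=\Pi(x^\circ(T))$. If $\ell\le K\eps$, then $|\hat x-x(T)|\le(K\eps)^{1/2}$. Also $\Pi(x(T))-\Pi^\circ=O(\delta)=o(\eps^{1/2})$. Hence
\[
\min\{\ell/\eps,K\}\ge\min\big\{|\eps^{-1}\Pi^\circ(\hat x-x^\circ(T))-\xi(T)|,K\big\}-o(1).
\]
Anderson's inequality \cite{Anderson} states that, for a centered Gaussian vector $Z$ and a nondecreasing function $\phi\ge0$, the expectation $\bE\phi(|Z-c|)$ is smallest at $c=0$. Apply it to the posterior law. Letting $\eps\to0$ and then $K\to\infty$, we get $\liminf\eps^{-2}R^*(d^\circ)^2\ge\tr P^m$ for every $m$.

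\subsubsection{The Limit of Diffuse Priors}
It remains to show that $\liminf_m\lambda^\top P^m\lambda\ge\lambda^\top P(T)\lambda$ for each $\lambda$. Write $a=a_0+\sum_j\theta_ja_j$, where $a_0$ is linear in $(\zeta,w)$. Then $a_j=\alpha_j+MC\eta_j$, where
\[
\alpha_j=\int_0^tu_j,\qquad \dot\eta_j=A\eta_j+(AG-\dot G)\alpha_j,\qquad \eta_j(0)=0 .
\]
The map $\alpha_j\mapsto a_j$ is the identity plus a Volterra operator with bounded kernel, so it is invertible on $L^2$. Thus the $a_j$ span a dense subspace of $L^2$.

The posterior mean of $\lambda^\top\xi(T)$ is $\int k^\top\dd z$ for some $k=k_m\in L^2$. With $\varphi$ from \eqref{eq:adj}, its error is
\[
\varphi(0)^\top\Pi\zeta+\int\varphi^\top\Pi W\dd w-\int k^\top\dd v+\int(E^\top\varphi-H^\top k)^\top a\,\dd t .
\]
Its variance $\lambda^\top P^m\lambda$ is the sum of two parts. The first is the variance of the same expression with $a_0$ in place of $a$. This is a continuous convex function of $k$, and is at least $\|k\|_2^2$. The second is
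\[
m\sum_{j\le m}\Big(\int(E^\top\varphi-H^\top k)^\top a_j\Big)^2 .
\]

We may assume that the lower limit is finite. Along a subsequence that attains it, $k_m$ converges weakly to some $k$. The second part forces $H^\top k=E^\top\varphi$ in the limit. Weak lower semicontinuity of the first part then gives
\begin{equation}\label{eq:lsc}
\liminf_m\lambda^\top P^m\lambda\ge\varphi(0)^\top P(0)\varphi(0)+\|W^\top\Pi^\top\varphi\|_2^2+\|k\|_2^2 .
\end{equation}
The constraint implies $|k|^2=|M^\top E^\top\varphi|^2+|Nk|^2$, and we have $\Cb^\top k=\Cb^\top Nk$. By \eqref{eq:ric} and \eqref{eq:adj},
\[
\frac{\dd}{\dd t}\big(\varphi^\top P\varphi\big)=|W^\top\Pi^\top\varphi|^2+|k|^2-|Nk-\Cb P\varphi|^2 .
\]
Integrating over $[0,T]$ shows that the right side of \eqref{eq:lsc} is at least $\lambda^\top P(T)\lambda$. \hfill$\square$

\end{document}
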